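# Operator multipliers in matrix-valued optimization and the extension of positive maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the Karush-Kuhn-Tucker rule, with positive linear maps as multipliers, holds for all matrix-valued convex objectives minimized in the Loewner order. Under Slater's condition this happens exactly when every positive map defined on a subspace $E$ of symmetric matrices, given by the linearized constraints, has a positive extension to all symmetric matrices. We prove that this property forces the positive cone of $E$ to be the direct sum of a symmetric cone and a thin cone, i.e. one whose extreme rays form a set of dimension at most one. If the cone has no nonzero thin summand, the rule holds if and only if $E$ is the range of a positive projection. If $E$ contains the identity, generates the Jordan algebra of all symmetric matrices of order $r$, and has dimension at least $2r$, the rule holds if and only if $E$ is the whole space. The bound $2r$ is sharp. We do not classify the thin cones with the extension property.

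**Key words:** Loewner order, Lagrange multipliers, constraint qualifications, positive maps, Jordan algebras, spectrahedra.

## 1. Introduction

Let $S^m$ be the space of real symmetric matrices of order $m$, ordered by the positive semidefinite cone. We consider the problem of finding a least value of a convex mapping $f:\mathbb R^n\to S^m$ under convex matrix inequalities. For this problem Graña Drummond and Iusem [11] formulated Karush-Kuhn-Tucker conditions whose multipliers are positive linear maps. They showed that Slater's condition does not make these conditions necessary, and they added a qualification of linear independence type. We ask what the constraints must satisfy at a point for such multipliers to exist for every objective.

Under Slater's condition this is a question about a subspace $E\subset S^r$ containing a positive definite matrix: does every positive map $E\to S^m$ extend to a positive map $S^r\to S^m$? The answer is clearly yes if $E$ is the range of a positive projection. It is also yes for Hankel matrices, whose cone is generated by a curve. Our main result, Theorem 1, says that apart from cones generated by curves and points, positive projections are the only mechanism. If all positive maps extend, the cone of $E$ is the direct sum of a symmetric cone, whose span is the range of a positive projection, and a cone with at most a one-dimensional set of extreme rays. No genericity, smoothness or irreducibility is assumed. The problem is thus reduced to the second kind of summand, which we do not classify.

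Section 2 collects the basic properties of subspaces from which positive maps extend. In Section 3 we determine their possible second order structure at a general boundary point. In Section 4 we recover a Jordan algebra from this structure, and in Section 5 we prove that the algebra splits off. Section 6 contains the structure theorem and a criterion in terms of dimension. In Section 7 we return to multipliers.

To our knowledge, no structure theorem for these subspaces was available. Arveson [1] proved that completely positive maps always extend and that positive maps need not. Further nonextendible maps on particular subspaces are given in [5], and [19] gives a dual condition under which a single map extends. Effros and Størmer [8] proved that the range of a positive unital projection carries a Jordan structure, whereas we must produce the projection. The closest result is Theorem 4.7 of Fritz, Netzer and Thom [10]. It implies that, for a subspace of diagonal matrices, all positive maps extend if and only if the cone is simplicial. That paper and [14] also deal with the stronger requirement that all positive maps be completely positive. In optimization, the condition $E=S^r$ is the transversality condition of [16].

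We borrow the passage to faces and tangent cones from [10], and the rescaling of a cone at a boundary point from [2]. Our two main test maps come from Choi and Lam [6] and Woronowicz [20]. Propositions 3 and 9 are akin to the work on modular face lattices in [12] and on projective rigidity in [13], though we use no results from those papers.

## 2. Positive maps and the extension property

Let $S(V)$ be the space of symmetric operators on a Euclidean space $V$, and let $x|_N$ denote the compression of $x$ to a subspace $N$. Throughout, $E\subset S(V)$ is a subspace containing a positive definite matrix, and $K=E_+$ is its cone of positive semidefinite elements. A linear map $\phi:E\to S^m$ is *positive* if $\phi(K)\subset S^m_+$. We say that $E$ has the *extension property* (EP) if every such map, for every $m$, extends to a positive map on $S(V)$. This property is invariant under congruence.

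An element of $K$ is *extreme* if it spans an extreme ray. We call $K$ *thin* if its extreme elements of trace one form a set of dimension at most one. Our sets are semialgebraic, and we use freely the standard facts on dimension, choice functions and analytic stratification of such sets [3].

The face generated by $k\in K$ spans $\{x\in E: x\ker k=0\}$ (see [15]). If $F$ is a face containing $k$, then

$$\overline{F-\mathbb R_+k}=\{x\in\operatorname{span}F:\ x|_{\ker k}\succeq0\}. \tag{1}$$

For the nontrivial inclusion, add to $x$ a small relative interior point of $F$ and then a large multiple of $k$.

By a *Jordan algebra* we mean a subspace $J$ of some $S^m$ which contains $I$ and is closed under squaring (see [9]). The orthogonal projection onto $J$ is positive, since $J_+$ is self-dual. Hence, under EP, positive maps $E\to J$ have positive extensions with values in $J$. The simple Jordan algebras are the Hermitian matrices $H^n(\mathbb F)$, with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, and the spin factors $L^d=\mathbb R\times\mathbb R^d\times\mathbb R$, where

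$$L^d_+=\{(a,s,c):\ a,c\ge0,\ ac\ge|s|^2\}.$$

We call *large* the algebras $L^d$ with $d\ge2$ and $H^n(\mathbb F)$ with $n\ge3$. These are all the simple ones except $\mathbb R$ and $S^2$.

**Proposition 1.** *Let $A_\alpha:W\to S(V)$ be injective linear maps whose ranges have EP. Suppose that they converge, as $\alpha\to\infty$, to an injective map $A$ whose range contains a positive definite matrix. Then $A(W)$ has EP.*

**Proof.** Let $\phi$ be positive on $\{w:Aw\succeq0\}$. By compactness, $\phi+\varepsilon\operatorname{tr}(A\,\cdot)I$ is positive on $\{w:A_\alpha w\succeq0\}$ for large $\alpha$. So it equals $\Phi A_\alpha$ for some positive $\Phi$. These maps $\Phi$ are bounded, as one sees at a point where $Aw\succ0$. Take a limit as $\varepsilon\to0$ and $\alpha\to\infty$. □

Let $k\in K$ have range $R$ and kernel $N$. Write $x_{RN}:N\to R$ for the off-diagonal block of $x$, and put

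$$E_{11}=\{x|_R: x\in E,\ xN=0\},\quad E_{12}=\{x_{RN}:x\in E,\ x|_N=0\},\quad E_{22}=\{x|_N:x\in E\}.$$

The *degeneration of $E$ at $k$* is the space $E^0$ of symmetric matrices whose three blocks vary independently in $E_{11}$, $E_{12}$ and $E_{22}$.

**Proposition 2.** *If $E$ has EP, then so do $E^0$, $E_{11}\subset S(R)$ and $E_{22}\subset S(N)$. In particular, EP passes to spans of faces.*

**Proof.** Write $E=W_0\oplus W_1\oplus W_2$, where $W_0=\{xN=0\}$ and $W_0\oplus W_1=\{x|_N=0\}$. Let $D_\alpha=I_R\oplus\alpha I_N$. Proposition 1, applied to $D_\alpha(x_0+\alpha^{-1}x_1+\alpha^{-2}x_2)D_\alpha$ with $x_i\in W_i$, gives the result for $E^0$. A positive map on $E_{11}$ or $E_{22}$, composed with the compression, is a positive map on $E^0$. Extend it and restrict to the corresponding block. □

**Proposition 3.** *If $E$ has EP and $F,F'$ are faces of $K$, then $\operatorname{span}F\cap\operatorname{span}F'=\operatorname{span}(F\cap F')$.*

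**Proof.** Take relative interior points $x\in F$ and $x'\in F'$, and take $b$ in both spans, so small that $X=\begin{pmatrix}x&b\\b&x'\end{pmatrix}\succeq0$. A nonnegative biquadratic form with two variables in one group is a sum of squares [4]. By EP, every positive $\phi:E\to S^2$ therefore has the form $\sum_j W_j^t(\cdot)W_j$. Hence $\phi(x)_{11}+2\phi(b)_{12}+\phi(x')_{22}\ge0$.

By the bipolar theorem $X=\sum_i u^i(u^i)^t\otimes k_i$ with $u^i\in\mathbb R^2$ and $k_i\in K$, since such sums form a closed cone. Thus $b=\sum_i u^i_1u^i_2k_i$, and $k_i\in F\cap F'$ whenever $u_1^iu_2^i\neq0$. □

Note that a positive map on $S(V)$ which vanishes at $k\succeq0$ depends only on the compression of its argument to $\ker k$.

**Proposition 4.** *Let $\Phi:S(V)\to S^m$ be positive, $k\succeq0$ and $\operatorname{rank}\Phi(k)\le1$. Then $\Phi=\Phi_0+\sum_jW_j^t(\cdot)W_j$, where $\Phi_0$ is positive and $\Phi_0(k)=0$.*

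**Proof.** Put $p(v,u)=u^t\Phi(vv^t)u$. If $\Phi(k)\ne0$, there is $\nu$ in the range of $k$ with $p(\nu,u)=\xi(u)^2$ for a nonzero linear form $\xi$. The coefficient of $t$ in $p(v+t\nu,u)\ge0$ vanishes where $\xi(u)=0$. So it equals $2\xi(u)b(v,u)$, with $b$ bilinear and $b(\nu,u)=\xi(u)$. Minimizing over $t$ gives $p\ge b^2$. Subtracting $b^2$ enlarges the subspace $\{v:p(v,\cdot)=0\}$, so finitely many such steps suffice. □

We call a matrix polynomial *sos* if it equals $\sum_jb_jb_j^t$ with polynomial vectors $b_j$. We need two positive maps which dominate no nonzero sos map. The first one is given by $\Psi(w)\in S^3$, where

$$u^t\Psi(w)u=\sum_{i}(w_i^2u_i^2+w_i^2u_{i+1}^2)-2\sum_{i<j}w_iw_ju_iu_j \tag{2}$$

and the indices $0,1,2$ are read modulo 3. This form is an extreme nonnegative biquadratic form and is not a square [6]. Hence it dominates no nonzero square of a bilinear form. It is at least $w_0^2u_1^2$ when $w_1=0$. Also,

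$$\det\Psi(w)=w_0^4w_1^2+w_1^4w_2^2+w_2^4w_0^2-3w_0^2w_1^2w_2^2$$

has only seven real projective zeros. For the second map we identify $\mathbb R^2$ with $\mathbb C$.

**Proposition 5.** *There is a positive map $\omega:L^2\to S^m$ with $\omega(0,0,1)\ne0$ such that:*

*i) If $\psi$ and $\omega-\psi$ are positive and $\psi(1,s,|s|^2)$ is sos, then $\psi=0$.*

*ii) There is a real linear $\beta:\mathbb R\times\mathbb C\to\mathbb R^m$ with $\beta(0,1)\ne0$ and $\omega(t^2,ts,|s|^2)\succeq\beta(t,s)\beta(t,s)^t$.*

**Proof.** Identify $L^2$ with $H^2(\mathbb C)$. A map is *decomposable* if it is a sum of maps $W^*XW$ and $W^*\bar XW$. By [20] there is a nondecomposable positive map into $H^4(\mathbb C)$, and its real form is a nondecomposable map into $S^8$. So some extreme positive map $\omega:L^2\to S^8$ is nondecomposable. Discard the common kernel of its values. By extremality, $\omega$ is singular at some extreme element, which we move to $(0,0,1)$ by a congruence.

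If i) fails, then $\omega(1,s,|s|^2)$ is itself sos. It then equals $M(s)^*M(s)$, with $M(s)=M_0+sM_1+\bar sM_2$ and $M_2^*M_1=0$. Splitting $M(s)$ along the range of $M_1$ and its orthogonal complement shows that $\omega$ is decomposable, a contradiction.

Write $\omega=a\Omega_0+\Omega_1(s)+c\Omega_2$. If $\Omega_2=0$ then $\Omega_1=0$, contrary to i). Take $u\ne0$ with $\Omega_2u=0$. After scaling $u$ we have $u^t\omega u=a$, and the Cauchy–Schwarz inequality gives $a\,\omega\succeq(\omega u)(\omega u)^t$. Put $\beta(t,s)=(t\Omega_0+\Omega_1(s))u$. By i), $\Omega_1(\cdot)u\ne0$, and a rotation of $s$ gives $\beta(0,1)\neq0$. □

## 3. Bordered subspaces

Let $V=R\oplus N$ with $N\neq0$, and give the linear maps $N\to R$ the inner product $\langle y,y'\rangle=\operatorname{tr}(y^ty')/\dim N$. Let $\mathcal G\subset S(R)$ be a subspace containing a positive definite matrix, and let $G=\mathcal G_+$. Let $T$ be a space of maps $N\to R$ such that

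$$\mathcal GT\subset T,\qquad y^ty=|y|^2I\quad(y\in T). \tag{3}$$

The associated *bordered subspace* $B$ consists of the matrices

$$[g,y,c]=\begin{pmatrix}g&y\\y^t&cI\end{pmatrix}\qquad(g\in\mathcal G,\ y\in T,\ c\in\mathbb R).$$

By the Schur complement, $[g,y,c]\succeq0$ if and only if $g\in G$ and, for some $v\in T$,

$$y=gv,\qquad c\ge\langle v,gv\rangle. \tag{4}$$

The associative algebra $\mathcal A$ generated by $\mathcal G$ acts on $T$ by $\Lambda(a)y=ay$, and $\Lambda$ preserves transposes.

For an extreme $g\in G$, let $P$ be the projection onto its range, $P'=I-P$, and

$$U_g=\{P'xP:\ x\in\mathcal G,\ P'xP'=0\}.$$

The degeneration $B^0$ of $B$ at $[g,0,1]$ is again bordered, with the same $T$. Its upper left blocks are the matrices

$$h=ag+u+u^t+h'\qquad(a\in\mathbb R,\ u\in U_g,\ h'\in P'\mathcal GP'), \tag{5}$$

which belong to $\mathcal A$.

**Proposition 6.** *Assume that $B$ has EP.*

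*i) For every subspace $W\subset T$, the space $\{g\in\mathcal G:gW=0\}$ is spanned by extreme elements of $G$.*

*ii) If a linear functional $\theta$ satisfies $\theta(g)\ge\|\Lambda(g)\|$ on $G$, then $\theta=\operatorname{tr}(C\,\cdot)$ for some $C\succeq0$ with $\operatorname{tr}(Cyy^t)\ge|y|^2$ for all $y\in T$.*

*iii) If $g$ is extreme and $\Lambda(g)\ne0$, then $\Lambda(g)$ is a multiple of a minimal projection of $\Lambda(\mathcal A)$, and $\Lambda$ is injective on $U_g$.*

**Proof.** i) For $w\in T$, the set $F_w=\{[g,gw,\langle w,gw\rangle]:g\in G\}$ is the face annihilating $\binom{-w}{I}$. Apply Proposition 3 to $F_0$ and the faces $F_w$, with $w$ in a basis of $W$.

ii) The map $[g,y,c]\mapsto(\theta(g),y,c)$ is positive into a spin factor. The first component of a positive extension is $\operatorname{tr}(C\,\cdot)$, with $C\succeq0$ supported on $R$. The third component vanishes on $S(R)$, and hence so does the second. So the extension sends $\binom yI\binom yI^t$ to $(\operatorname{tr}(Cyy^t),y,1)$, which gives the inequality.

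iii) Write $\Lambda(g)=\sum_i\lambda_i\Lambda(a_i)$, with $\lambda_i>0$, symmetric $a_i\in\mathcal A$, and mutually orthogonal minimal projections $\Lambda(a_i)$. Take unit vectors $y_i\in a_iT$. Then $gy_i=\lambda_iy_i$, and $y_i^ty_j=y_i^ta_iy_j=0$ for $i\neq j$. Hence $g\succeq\sum_i\lambda_iy_iy_i^t$, and $\theta(g)\ge\sum_i\lambda_i$ for every $\theta$ as in ii). A continuous function on a compact convex set agrees with its concave envelope at extreme points. Therefore the infimum of these values $\theta(g)$ is $\max_i\lambda_i$, and the sum has one term.

Let $u\in U_g$ and $\Lambda(u)=0$. By i) for $B^0$, the matrix $u+u^t$ is a linear combination of matrices $h\succeq0$ of the form (5) with $\Lambda(h)=0$. For these, $a\Lambda(g)=\Lambda(PhP)=0$, so that $hP=0$. Thus $u=0$. □

**Proposition 7.** *If $B$ has EP, then one of the following holds.*

*(a) Every extreme $g\in G$ with $\Lambda(g)\ne0$ satisfies $\dim gT=1$ and $U_g=0$.*

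*(b) $\Lambda(\mathcal G)=\mathbb RI$ and $\dim T\ge2$.*

*(c) $T$ can be identified with $\mathbb F^n$, $n\ge2$, so that $\Lambda(G)=H^n(\mathbb F)_+$.*

**Proof.** *Case 1: no nonzero skew operator on $T$ commutes with $\Lambda(\mathcal A)$.* Then $\Lambda(\mathcal A)$ is a sum of full real matrix algebras acting without multiplicity, so its minimal projections have rank one. Write $y\otimes y=\langle y,\cdot\rangle y$ and $X=\{y\in T:y\otimes y\in\Lambda(G)\}$. By Proposition 6, $\Lambda(G)$ is generated by the $y\otimes y$ with $y\in X$, so $X$ spans $T$. Moreover, the elements of $\Lambda(\mathcal G)$ with range in a subspace $W$ are spanned by those with $y\in X\cap W$. Applying this to a plane and then to its lines, we get

$$0\neq e\in X,\quad e\otimes w+w\otimes e\in\Lambda(\mathcal G)\quad\Longrightarrow\quad\operatorname{span}\{e,w\}\subset X. \tag{6}$$

If $X$ is a finite union of lines, (6) gives $\Lambda(U_g)=0$ for every extreme $g$ with $\Lambda(g)\neq0$, and (a) follows from Proposition 6 iii).

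Otherwise $X$ contains an analytic arc $v(t)$ with $e_1=v(0)$ and $e_2=v'(0)$ independent. Suppose that $q(e_1,\cdot)=0$ for every quadratic form $q$ vanishing on $X$. Then (6) applies to $e_1$ and every $w$, so $X=T$ and (c) holds. We assume instead that $q(e_1,e_3)\ne0$ for one such $q$ and some $e_3\in X$, and derive a contradiction.

We first observe the following. *If a matrix-valued quadratic form $\Theta(y_0,y)$ is positive semidefinite on $\mathbb R\times X$, then there is a form $\Theta'$, positive semidefinite on $\mathbb R\times T$, such that $\Theta-\Theta'$ is independent of $y_0$ and positive semidefinite on $X$.*

Indeed, regard $\Theta$ as a linear map on $S(\mathbb R\oplus T)$ and apply it to $\begin{pmatrix}c&y^t\\y&\Lambda(g)\end{pmatrix}$, where $y$ is viewed as a vector of $T$. By (4) this defines a positive map on $B$. Let $\Phi$ be a positive extension, and let $\Theta'(y_0,y)$ be its value at $\binom{y}{y_0I}\binom{y}{y_0I}^t$. The terms containing $y_0$ are those of $\Theta$. If $g\in G$ and $\Lambda(g)=y\otimes y$, then $gy=|y|^2y$, so $g\succeq yy^t$ and $\Theta(0,y)\succeq\Theta'(0,y)$.

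Since $q(e_1,e_1)=q(e_1,e_2)=0$, the vectors $e_1,e_2,e_3$ are independent. Complete them to a basis with vectors of $X$. Let $D_\alpha$ multiply by $\alpha$ all coordinates except $y_1$ and $y_3$. As $\alpha\to\infty$, we have $D_\alpha v(t/\alpha)\to e_1+te_2$, and $q\circ D_\alpha^{-1}$ tends to a nonzero multiple of $y_1y_3$. With $\epsilon=(0,1,0)^t$, the form

$$\Theta(y_0,y)=\begin{pmatrix}\Psi(y_0,y_1,y_2)&y_0y_3\epsilon\\y_0y_3\epsilon^t&y_3^2\end{pmatrix}$$

is positive semidefinite where $y_1y_3=0$. Hence it is a limit of forms $\Theta_\alpha$ which are positive semidefinite on $\mathbb R\times D_\alpha X$.

The corresponding forms $\Theta'_\alpha$ are bounded. Indeed, they are positive semidefinite and bounded at $(1,0)$, at $(0,e_j)$ for $j\ne2$, and at $(0,D_\alpha v(1/\alpha))$. A limit $\Theta'\succeq0$ has the same $y_0$-terms as $\Theta$. It satisfies $\Theta'\preceq\Theta$ at $(0,e_3)$ and on $\mathbb R\times\operatorname{span}\{e_1,e_2\}$.

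By Proposition 4, $\Theta'=\Theta_0+\sum_jb_jb_j^t$, with $\Theta_0\succeq0$ independent of $y_3$ and with linear $b_j$. The first three components of each $b_j$ vanish at $(0,e_3)$. They also vanish at $(1,0)$, because (2) dominates no square. So $\Theta'$ has no off-diagonal term in $y_0y_3$, while $\Theta$ has one. This is the contradiction.

*Case 2: some nonzero skew operator commutes with $\Lambda(\mathcal A)$.* Its range $T_1$ is invariant, and its polar part is a complex structure on $T_1$ commuting with $\Lambda(\mathcal A)$. Let $(\cdot,\cdot)$ be the Hermitian product on $T_1$ with real part $\langle\cdot,\cdot\rangle$, linear in the second argument. Take an extreme $g$ with $gT_1\ne0$, scaled so that $\Lambda(g)$ is a projection, and a unit vector $e\in gT_1$. We claim that

$$U_ge=P'T. \tag{7}$$

If not, there is a unit vector $w\in P'T$ orthogonal to $U_ge$, and we may take either $w\in T_1$ or $w\perp T_1$. Consider $[h,y,c]\in B^0$, with $h$ as in (5). Let $y_1$ be the component of $y$ in $T_1$, and put $\zeta=(e,y_1)$ and $\mu=\langle w,hw\rangle$.

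- If $w\in T_1$, put $w'=iw$, $t=(w',ue)$ and $s=(w',y_1)$. Here $t$ is real.
- If $w\perp T_1$, put $w'=w$, $t=0$ and $s=\langle w,y\rangle$.

When $[h,y,c]\succeq0$ we have

$$\begin{pmatrix}\mu&t&s\\t&a&\zeta\\\bar s&\bar\zeta&c\end{pmatrix}\succeq0.$$

To see this, take $v$ as in (4), with component $v_1$ in $T_1$, and form Gram matrices with respect to $h$. In the first case the matrix dominates the Gram matrix of $(w',e,v_1)$. In the second it dominates the sum of that of $(0,e,v_1)$ and the real one of $(w,0,v-v_1)$. By Proposition 5 ii),

$$[h,y,c]\mapsto\begin{pmatrix}\omega(a,\zeta,c)&\beta(t,s)\\\beta(t,s)^t&\mu\end{pmatrix}$$

is positive on $B^0$. Let $\Phi$ be a positive extension.

On $S(P'R)$ the values of $\Phi$ are supported in the last diagonal entry. By Proposition 4, $\Phi=\Phi_0+\sum_jW_j^t(\cdot)W_j$ with $\Phi_0(P')=0$. Let $W_j'$ consist of the first $m$ columns of $W_j$. These columns are orthogonal to $P'R$.

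The map $\psi(a,\zeta,c)=\sum_j(W_j')^t[ag,\zeta e,c]W_j'$ satisfies the hypotheses of Proposition 5 i), because $[g,y,|y|^2]=\binom{g^{1/2}}{y^t}\binom{g^{1/2}}{y^t}^t$ for $y\in gT$. So $\psi=0$, and the columns are also orthogonal to $PR\oplus N$. Thus $W'_j=0$. Since $\Phi_0[0,w',0]=0$, we get $\beta(0,1)=0$, a contradiction. This proves (7).

If $P'T=0$, the identity of $T$ is a minimal projection and (b) holds. Otherwise, $T=gT+\mathcal Ae$ shows that $\Lambda(\mathcal A)$ is a single matrix algebra over some $\mathbb F$, of order $n\ge2$, and that $T$ is a sum of copies of $\mathbb F^n$. Now $\mathcal Ae$ is one copy and contains $P'T$, so $T=T_1=\mathbb F^n$.

Hence (7) holds for every extreme $g$ with $\Lambda(g)=ee^*\ne0$. It gives $ew^*+we^*\in\Lambda(\mathcal G)$ for all $w\in\mathbb F^n$. These vectors $e$ span $\mathbb F^n$, so $\Lambda(\mathcal G)=H^n(\mathbb F)$. Proposition 6 i), applied to $\mathbb F$-hyperplanes, now gives (c). □

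## 4. The boundary of the cone

In this section and the next one, $E$ has EP and $\dim E\ge2$. We may assume that $I\in E$. For $0\neq z\in\partial K$, let $N_z=\ker z$, let $G_z$ be the face generated by $z$, and let $\mathcal G_z=\operatorname{span}G_z$.

A dense subset of $\partial K$ is a finite union of connected analytic hypersurfaces, relatively open and invariant under positive scaling, on which $\dim N_z$ and $\dim G_z$ are constant. We call them *patches*. We subdivide them, discarding nowhere dense sets, whenever convenient.

Fix $z$ in a patch $\Sigma$, and put $N=N_z$ and $R=N^\perp$. After a congruence acting only on $R$, we have $z|_R=I$. For $z'\in\Sigma$ near $z$, the kernel $N_{z'}$ is the range of $\binom{-\tau}I$, where

$$\tau=(z'|_R)^{-1}z'_{RN},\qquad z'|_N=\tau^t(z'|_R)\tau. \tag{8}$$

By (8), tangent vectors of $\Sigma$ at $z$ have zero compression to $N$. Hence $x|_N=\ell_z(x)I$ for all $x\in E$, where $\ell_z$ is the supporting functional at $z$.

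**Proposition 8.** *i) The degeneration of $E$ at $z$ is bordered, with $\mathcal G=\mathcal G_z$ and $T=E_{12}$. The kernels $N_{z'}$, for $z'$ near $z$, form an analytic manifold $M$ with tangent space $T$ at $N$.*

*ii) For $x\in E$, the function $\hat x(N_{z'})=\ell_{z'}(x)$ on $M$ vanishes at $N$ together with its differential if and only if $x\in\mathcal G_z$. In that case its quadratic part is $\Lambda(x)$.*

*iii) After subdivision, $\mathcal G_0=\{x\in\mathcal G_z:\Lambda(x)=0\}$ is constant on each patch. Thus $\hat x\equiv0$ if and only if $x\in\mathcal G_0$.*

**Proof.** i) The map $z'\mapsto N_{z'}$ has constant rank $\dim E-1-\dim G_z$, so its local image is a manifold. At a point $g\in G_z$ near $z$, the derivative of $\tau$ has range $g^{-1}T$. This is the tangent space of $M$ at $N$ for each such $g$, so $gT=T$ and $\mathcal G_zT\subset T$. The left hand side of the second equation in (8) is scalar. Its second order term gives the other condition in (3).

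ii) Up to a factor $1+O(|\tau|^2)$ independent of $x$, the function $\hat x$ equals

$$\ell_z(x)-2\langle\tau,x_{RN}\rangle+\langle\tau,(x|_R)\tau\rangle. \tag{9}$$

If $\ell_z(x)=0$ then $x_{RN}\in T$, and the assertion follows.

iii) By Proposition 6 i), after subdivision $\mathcal G_0$ has a basis of elements $g_j(z)\in K$ depending analytically on $z$. The function $\widehat{g_j(z)}$ is nonnegative and has zero 2-jet at $N_z$, so its 3-jet is also zero. Differentiating the 2-jet with respect to $z$, we find that the derivatives of $g_j$ lie in $\mathcal G_0$. □

By Propositions 2 and 7, we may assume that each patch has a fixed type (a), (b) or (c), with fixed $\mathbb F$ and $n$ in the last case.

A *Jordan quotient* of $E$ is a linear surjection $\pi:E\to J$ onto a large algebra with three properties: $\ker\pi$ is spanned by elements of $K$, $\pi(K)\subset J_+$, and $\pi(K)$ contains a nonempty relatively open subset of $\partial J_+$.

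**Proposition 9.** *If $\Sigma$ has type (b) or (c), then $E$ has a Jordan quotient $\pi$ with kernel $\mathcal G_0$ and $\pi(\Sigma)\subset\partial J_+$. In type (b), $J$ is a spin factor.*

**Proof.** Let $\pi:E\to\bar E=E/\mathcal G_0$ be the quotient map. Locally $\Sigma$ is the preimage of a hypersurface of $\bar E$. It suffices to identify $\bar E$ with $J$ so that this hypersurface lies in $\partial J_+$. Then the irreducible polynomial $\det_J\circ\pi$ divides $\det|_E$, so it has no zeros in $\operatorname{int}K$. Since the convex set $\pi(K)$ meets $\operatorname{int}J_+$, we get $\pi(K)\subset J_+$.

*Type (b).* Let $p$ be the irreducible factor of $\det|_E$ which vanishes on $\Sigma$. Its derivatives along $\mathcal G_0$ vanish on $\Sigma$, hence identically, so $p$ is a polynomial on $\bar E$. Take $z\in\Sigma$ where $dp$ and the other factors do not vanish.

Proposition 6 ii), with $\theta=\Lambda$, gives $C\succeq0$ with $\operatorname{tr}C=1$ and $\operatorname{tr}(Cyy^t)\ge1$ for all unit $y\in T$. Since $yy^t$ is a projection, the range of $C$ lies in $yN$. So for orthonormal $y_1,y_2\in T$ there are unit vectors with $y_1\eta_1=y_2\eta_2$. As $y_1^ty_2$ is skew, $(y_2\eta_1)^t(y_1\eta_2)=-1$, i.e. $y_2\eta_1=-y_1\eta_2$. Therefore

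$$(y_1+iy_2)(\eta_1+i\eta_2)=0.$$

Let $x_1,x_2$ be tangent vectors with off-diagonal blocks $y_1,y_2$. All the matrices $z+t(x_1\pm ix_2)$, $t\in\mathbb C$, are singular, so $p$ vanishes on these two lines.

Restrict $p$ to a general real four-dimensional subspace of $\bar E$ meeting $\pi(\Sigma)$. By Bertini's theorem we get an irreducible surface of degree $\deg p$ in $\mathbb{CP}^3$. It contains two distinct lines through each point of a Zariski dense set. By the classical theorem on doubly ruled surfaces, it is a plane or a quadric. As $\ell_z$ is not constant, $\deg p=2$.

Take coordinates $(a,y,c)$ on $\bar E$ with $z=(1,0,0)$, $c=\ell_z$, and $y=x_{RN}$ on $\ker\ell_z$. By (8), $c=|y|^2$ on $\Sigma$ to second order. Hence $p$ is a multiple of $(a+\text{a linear form in }y,c)\,c-|y|^2$, as required.

*Type (c), first step.* Identify $T$ with $\mathbb F^n$, and let $\delta=\dim_{\mathbb R}\mathbb F$. For $x\in E$, let $y(x)$ be the orthogonal projection of $x_{RN}$ onto $T$. Let $\Lambda(x)\in H^n(\mathbb F)$ be the average, over unit scalars, of the form $s\mapsto\langle s,(x|_R)s\rangle$ on $T$. This is a positive extension of $\Lambda$, and $(\ell_z,y,\Lambda)$ are coordinates on $\bar E$. By (9), up to a positive factor independent of $x$,

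$$\hat x=\ell_z(x)-2\langle s,y(x)\rangle+\langle Q(s),\Lambda(x)\rangle,$$

where $s\in\mathbb F^n$ is a local coordinate on $M$ and $Q(s)=ss^*+O(|s|^3)$. We show that $Q(s)\in\mathbb Rss^*$.

Let $\mathcal I$ be the set of pairs $(N_{z'},\pi g')$, where $g'\in G_{z'}$ and the quadratic part of $\hat g'$ at $N_{z'}$ has corank one over $\mathbb F$. The spaces of quadratic parts form an analytic family within one orbit of the general linear group. The family is therefore locally trivial, and $\mathcal I$ is an analytic manifold fibered over $M$.

Fix $0\ne e\in T$ and $g\in G_z$ with $\ker\Lambda(g)=e\mathbb F$. Let $\mathcal T$ be the range of the derivative of the projection $\mathcal I\to\bar E$ at $(N,\pi g)$. We have three facts about it.

- It contains $\pi\{x\in\mathcal G_z:e^*\Lambda(x)e=0\}$, which is tangent to the fiber over $N$.
- Differentiating $g'N_{z'}=0$ gives $\ell_z(\mathcal T)=0$ and $y(\mathcal T)=gT=(e\mathbb F)^\perp$.
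- Every functional which is nonnegative on $\pi(K)$ and vanishes at $\pi g$ annihilates $\mathcal T$. This applies to $e^*\Lambda(\cdot)e$.

Hence

$$\mathcal T=\{x\in\bar E:\ \ell_z(x)=0,\ y(x)\perp e\mathbb F,\ e^*\Lambda(x)e=0\}.$$

So the derivative has a kernel of dimension $\delta$, and the same holds at every point of $\mathcal I$. By the constant rank theorem, $\hat g$ vanishes on a $\delta$-dimensional submanifold of $M$ through $N$. At its points the functional $x\mapsto\hat x$ annihilates $\mathcal T$, which means that $s\in e\mathbb F$ and $Q(s)\in\mathbb Ree^*$. This submanifold is thus open in $e\mathbb F$. By analyticity, $Q(s)\in\mathbb Rss^*$ on a ball around 0.

We have $Q_{11}|s_2|^2=Q_{22}|s_1|^2$, and $|s_1|^2$, $|s_2|^2$ are coprime as analytic germs. Thus $Q=\mu\,ss^*$ with $\mu$ analytic and $\mu(0)=1$. Put $w=\mu s$. After multiplication by a common positive function,

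$$\{\hat x:x\in E\}=\mathbb R\mu\oplus\operatorname{Lin}(w)\oplus\operatorname{Herm}(w), \tag{10}$$

where the last two summands are the real linear forms and the Hermitian forms in $w$.

*Type (c), second step.* We show that $\mu$ can be replaced by 1 in (10). Take $w^0=(t,0,\dots,0)$ with small $t\ne0$, and put $h=w-w^0$. Let $\mathcal N$ consist of the functions in (10) which vanish at $w^0$ together with their differentials. Those which also vanish at $w=0$ are the Hermitian forms in $h$ with no term $|h_1|^2$. They form a hyperplane $\mathcal N_0$ of $\mathcal N$.

By the first step at $w^0$, we have $\mathcal N=\rho\operatorname{Herm}(w')$ for a positive function $\rho$ and a coordinate $w'$ centered at $w^0$. The function $|h_2|^2\in\mathcal N$ is nonnegative, with Hessian of rank $\delta$. After a linear change of $w'$, it equals $\rho|w_2'|^2$. The real components of $v=\rho\,w'\overline{w'_2}$ lie in $\mathcal N$ and vanish where $h_2=0$. By analytic continuation they vanish at $w=0$, so they lie in $\mathcal N_0$.

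Take $f=\rho\,w'^*bw'\in\mathcal N\setminus\mathcal N_0$. Then $|h_2|^2f=v^*bv$ is a quartic form in $h$, invariant under unit scalars. Since $f$ is analytic, it is a Hermitian form in $h$. It does not vanish at $w=0$, so (10) is the space of Hermitian forms in $(1,w)$. This identifies $\bar E$ with $H^{n+1}(\mathbb F)$, and $\pi(G_{z'})$ with the positive semidefinite matrices annihilating the corresponding vector $(1,w)$. □

## 5. Splitting of Jordan quotients

Let $\pi:E\to J$ be a Jordan quotient, and let $G_0=K\cap\ker\pi$. We begin with three hereditary properties.

**Proposition 10.** *i) For $k\in G_0$, the map $\pi$ induces a Jordan quotient of the space $E_{22}$ associated with $k$.*

*ii) If $F$ is a face and $\pi(\operatorname{span}F)=J$, then $\pi$ restricts to a Jordan quotient of $\operatorname{span}F$.*

*iii) There is a nonempty open set $\Gamma$ of extreme elements of $J_+$ with the following property. For $\gamma\in\Gamma$, the face $F_\gamma=K\cap\pi^{-1}(\mathbb R\gamma)$ spans $\pi^{-1}(\mathbb R\gamma)$, and $\pi^{-1}(\gamma)$ contains only finitely many extreme elements of $K$.*

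**Proof.** Item i) follows from (1), because $\pi$ maps $\overline{K-\mathbb R_+k}$ into the pointed cone $J_+$.

Lift an open piece of $\partial J_+$ continuously to $K$, and add a relative interior point of $G_0$. We obtain an open set of points $z$, which we may take in one patch, near which $K$ coincides with $\pi^{-1}(J_+)$. For these points $\mathcal G_z$ is the preimage of the span of a maximal face of $J_+$. The manifold $M$ is an open set of extreme rays $\mathbb R_+\gamma'$, and $\hat x$ is proportional to $\langle\gamma',\pi x\rangle$. In particular, $\mathcal G_0=\ker\pi$.

ii) By Proposition 3, $F\cap G_0$ spans $\operatorname{span}F\cap\ker\pi$, and $\pi(F\cap G_z)$ spans $\pi(\mathcal G_z)$. So $\pi(F)$ has relative interior points in an open family of maximal faces. Being semialgebraic, it contains an open subset of $\partial J_+$.

iii) For a spin factor, let $\Gamma$ consist of the points $\pi z$. For $H^{n+1}(\mathbb F)$, intersect $n$ of the faces $G_z$ in general position and use Proposition 3. In both cases $F_\gamma$ has the stated span and lies in some $G_z$.

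Suppose that there are infinitely many extreme elements over $\gamma$. They contain an arc $x(t)$ with $0\ne\dot x\in\ker\pi$ and $\dot x|_{\ker x}=0$. Since $\Lambda(x)\ne0$ and $\Lambda(\dot x)=0$, Proposition 6 iii) gives $\dot x\ker x=0$. Then $\dot x\in\mathbb Rx$, which is impossible. □

**Proposition 11.** *If $\ker\pi=0$, then $\pi(K)=J_+$.*

**Proof.** We identify $E$ with $J$ as a vector space.

Let $J=H^{n+1}(\mathbb F)$ with $n\ge2$. Let $z$ be a point of a patch near which $K$ coincides with $J_+$, and let $\nu$ span its kernel in $\mathbb F^{n+1}$. By Proposition 8 ii), $\Lambda$ is the standard action of $H^n(\mathbb F)$ on $\nu^\perp$. By Proposition 6 i), $K$ contains the whole face $\{x\in J_+:x\nu=0\}$. This holds for an open set of vectors $\nu$.

Hence $K$ contains a nonempty open set of rank one elements of *every* maximal face of $J_+$, and so it has relative interior points in every such face. By semialgebraicity, the preceding argument then applies to a dense set of vectors $\nu$. Thus $K=J_+$.

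Now let $J=L^d$. The rays of $\partial J_+$ form a sphere $\mathbb S$. Let $D\subset\mathbb S$ be the set of those contained in $K$, and suppose that $D\ne\mathbb S$. As $D$ is closed and has interior points, there is a piece $\Delta$ of analytic hypersurface of $\mathbb S$ near which $D$ is one of the two closed sides. Shrinking $\Delta$, we may assume that the nearby part of $\partial K$ outside $D$ lies in one patch $\Sigma'$.

*Suppose that $K$ has a unique supporting hyperplane at each point of $\Delta$.* If $z'\in\Sigma'$ is close to a ray of $\Delta$, then so is the whole face $G_{z'}$. This face misses $D$, since the supporting hyperplane at a nearby point of $D$ meets $K$ in a single ray. Therefore $G_{z'}\setminus\{0\}\subset\Sigma'$. The face dimension is constant on $\Sigma'$, so $G_{z'}$ is a ray.

Thus $\Sigma'$ has type (b). By Proposition 9 it lies on the boundary $p=0$ of a second Lorentz cone containing $K$. The restriction of $p$ to $\mathbb S$ vanishes along $\Delta$ together with its differential, and changes sign across $\Delta$. So it vanishes there to order at least three. Move two points of $\Delta$ to $s=0$ and $s=\infty$. The quartic $p(1,s,|s|^2)$ then has no terms of degree at most two and no terms of degree at least two. Hence $p$ vanishes on $\mathbb S$, a contradiction.

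*Suppose that the supporting hyperplane is not unique at some $x$ in $\Delta$.* Take coordinates in which $x=(1,0,0)$ and the inner normal of $D$ is the $s_1$-axis. The cone $\overline{K-\mathbb R_+x}$ contains $\{c=0,\ s_1\ge0\}$ and is properly contained in $\{c\ge0\}$. So it is a wedge $\{c\ge0,\ s_1+\theta c\ge0\}$.

Let $X(a,s,c)\in S(V)$ be the matrix with these coordinates, and let $N=\ker x$. By (1),

$$X|_N=cP_1+(s_1+\theta c)P_2,$$

with $P_1,P_2\succeq0$, $P_2\neq0$ and $P_1+P_2\succ0$. Let $D_\alpha$ act by $1$, $\alpha$ and $\alpha^{1/2}$ on $N^\perp$, on $\ker P_2$ and on the range of $P_2$, respectively. Up to congruence, $D_\alpha X(a,s/\alpha,c/\alpha^2)D_\alpha$ converges to

$$A=A'\oplus s_1I,\qquad A'=\begin{pmatrix}aI&y(s)\\y(s)^t&cI\end{pmatrix},$$

with $y$ linear. We have $A(1,s,|s|^2)\succeq0$ for $s_1>0$. Hence $\|y(s)\|\le|s|$ for all $s$, and $A'$ is positive on $J_+$. On the other hand, a point where $A\succ0$ lies in a rescaled copy of $K$, and so in $J_+$. Thus $A$ defines the cone $H=J_+\cap\{s_1\ge0\}$. In particular $A$ is injective, and its range has EP by Proposition 1. Writing $\lambda$ for the functional $s_1$, we conclude that every positive map on $H$ has the form

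$$\phi=\phi'+\lambda(\cdot)C,\qquad \phi'\text{ positive on }J_+,\quad C\succeq0. \tag{11}$$

Change coordinates so that $(0,0,1)\notin H$. Then $H$ is generated by the points $(1,s,|s|^2)$ with $s$ in a closed ball. Take three noncollinear interior points $p_1,p_2,p_3$ of this ball. On the ball, the three unit vectors $(s-p_j)/|s-p_j|$ stay away from being all parallel, so their Gram matrix has norm at most $3-\varepsilon$ for some $\varepsilon>0$. Hence

$$\phi(1,s,|s|^2)=(3-\varepsilon)\operatorname{diag}(|s-p_j|^2)-\big(\langle s-p_i,s-p_j\rangle\big)_{i,j}$$

defines a positive map on $H$. Its $j$-th diagonal entry vanishes at $p_j$, so $C=0$ in (11). But $\phi(0,0,1)=(3-\varepsilon)I-\mathbf 1\mathbf 1^t$ is not positive semidefinite, a contradiction. □

**Proposition 12.** *Every Jordan quotient has a linear right inverse $\sigma$ such that $K=\sigma(J_+)\oplus G_0$.*

**Proof.** We use induction on $\dim E$. Proposition 11 covers the case $G_0=0$.

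*Case $\dim G_0\ge2$.* Let $f\ne0$ be a functional on $\ker\pi$ which is nonnegative on $G_0$ and vanishes at some nonzero $k\in G_0$. By Proposition 10 i), the induction hypothesis and (1),

$$\overline{K-\mathbb R_+k}=\sigma'(J_+)+\overline{G_0-\mathbb R_+k}$$

for a right inverse $\sigma'$ of $\pi$. Extend $f$ by zero on $\sigma'(J)$. The extension $\tilde f$ is nonnegative on $K$.

For $\gamma\in\Gamma$, (1) gives $\sigma'(\gamma)\in\overline{F_\gamma-\mathbb R_+k}$. So $\tilde f$ vanishes at one of the finitely many extreme elements over $\gamma$. Since $\Gamma$ spans $J$, Proposition 10 ii) and the induction hypothesis give

$$K\cap\ker\tilde f=\sigma_f(J_+)\oplus(G_0\cap\ker f).$$

Thus $\sigma_f(\gamma)$ is the only extreme element over $\gamma$ which minimizes $f$ (on this fiber, $f$ is defined up to an additive constant). By finiteness, $\sigma_f(\gamma)$ is locally constant in $f$.

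If $\dim G_0\ge3$, these functionals $f$ form a connected set, so $\sigma=\sigma_f$ does not depend on $f$. If $\dim G_0=2$, there are only two of them up to scaling, $f_1$ and $f_2$, and we put $\sigma=\sigma_{f_1}$. The hyperplane $\ker\tilde f_2$ is spanned by a face. By Proposition 3, its intersection with $\sigma(J)$ is spanned by a face of $\sigma(J_+)$. As $J_+$ has no face of codimension one, $\tilde f_2\sigma=0$.

In both cases $f(x-\sigma\pi x)=\tilde f(x)\ge0$ for all $x\in K$ and all these $f$. Hence $x-\sigma\pi x\in G_0$.

*Case $G_0=\mathbb R_+k$.* Write the elements of $J$ as $(a,s,b)$ with $b\in J'$. Here $J'=H^n(\mathbb F)$ if $J=H^{n+1}(\mathbb F)$, and $J'=\mathbb R$ if $J=L^d$. Let $\gamma(s)=(1,s,ss^*)$, where $ss^*$ means $|s|^2$ in the second case. For $s$ in a suitable ball, the part of $K$ over $\gamma(s)$ is a half-line $x(s)+\mathbb R_+k$, where $x(s)$ is extreme, analytic and of constant rank. We claim that for each $s_0$ in the ball there is a functional $\lambda$ such that

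$$\lambda\ge0\text{ on }K,\qquad\lambda(k)=1,\qquad\lambda(x(s))=O(|s-s_0|^3). \tag{12}$$

Grant this. By nonnegativity the third order term of $\lambda(x(s))$ also vanishes. Since $(\pi,\lambda)$ are coordinates on $E$ and $\gamma$ is quadratic, $d^3x(s_0)=0$. So $x(s)$ is a quadratic polynomial and $\lambda(x(s))\equiv0$. By Propositions 10 ii) and 11, $\pi$ maps $K\cap\ker\lambda$ isomorphically onto $J_+$. This gives the result.

To prove (12), we may assume that $s_0=0$ and that $x(0)$ is the projection onto its range $R$. Let $N=R^\perp$, and let $E^0$ be the degeneration at $x(0)$. By (1), the $J'$-component of $\pi$ induces a positive map $\pi':E'\to J'$, where $E'=E_{22}$. On $E$, the kernel of this component is spanned by $x(0)$, the vectors $dx(0)s$ and $k$. Of these, only $k$ has nonzero compression to $N$, and we denote this compression again by $k$. So $\ker\pi'=\mathbb Rk$, and $E^0$ consists of the matrices

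$$\langle a,s,h\rangle=\begin{pmatrix}aI&y(s)\\y(s)^t&h\end{pmatrix}\qquad(h\in E'),$$

where $y(s)=(dx(0)s)_{RN}$ is injective in $s$.

Since $x(s)$ has constant rank, the quadratic part of $x(s)|_N$ is $Q(s)=y(s)^ty(s)\in E'$, and $\pi'Q(s)=ss^*$. The cone $E^0_+$ is generated by $E'_+$ and the matrices $\langle1,s,Q(s)\rangle$, which are sos in $s$. It is mapped onto $J_+$ by $\pi^0\langle a,s,h\rangle=(a,s,\pi'h)$. It suffices to find $\lambda\ge0$ on $E'_+$ with $\lambda(k)=1$ and $\lambda Q=0$.

Suppose first that $J'$ is large. By induction, $E'_+=\{\pi'\succeq0,\ \lambda\ge0\}$ for some $\lambda$ with $\lambda(k)=1$. Given $s$, choose a maximal face of $J_+$ containing $\gamma(0)$ and $\gamma(\pm s)$. It is isomorphic to $J'_+$, so its preimage in $E^0_+$ splits by induction. Over this face, therefore, the least element of a fiber depends linearly on the base point. Apply this to

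$$\gamma(s)+\gamma(-s)=2\gamma(0)+2(0,0,ss^*).$$

We find that $Q(s)$ is the least element of $E'_+$ over $ss^*$, i.e. $\lambda Q(s)=0$.

The remaining cases are $J=S^3$ and $J=L^d$. We show that $Q(s)=\kappa(ss^*)$ for a linear map $\kappa:J'\to E'$. For $S^3$ this is automatic. For $L^d$, the cone $E'_+$ is generated by $k$ and an element $e$ with $\pi'e=1$, and $Q(s)=|s|^2e+q(s)k$ with $q\ge0$. For $t>0$ put $q_t(s)=|s|^2+tq(s)$. The map

$$\langle a,s,b_1e+b_2k\rangle\mapsto(a,s,b_1+tb_2)$$

is positive into the Lorentz cone $ac\ge q_t(s)$. The first and last components of a positive extension are given by matrices $A_t\succeq0$ on $R$, of trace one, and $C_t\succeq0$ on $N$. For $0\preceq Y\preceq I$, the matrix $\binom{I}{y(s)^t}Y\binom{I}{y(s)^t}^t$ is dominated by $\langle1,s,Q(s)\rangle$. So its image lies on the extreme ray through $(1,s,q_t(s))$. This gives

$$y(s)C_t\,y(s)^t=q_t(s)A_t. \tag{13}$$

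Let $(A,C)$ be a limit point as $t\to0$, and let $R_0,N_0$ be the ranges of $A,C$. Then $kN_0=0$, and $y(s)N_0=R_0$ for $s\ne0$. Take a basis $\eta_j$ of $N_0$ which is orthonormal for the form $e$. For $|s|=1$, the vectors $y(s)\eta_j$ are an orthonormal basis of $R_0$, and $y(s)^ty(s)\eta_j=e\eta_j$. By (13),

$$q_t(s)\operatorname{tr}(A_t|_{R_0})=\sum_j(e\eta_j)^tC_t(e\eta_j).$$

The right hand side does not depend on $s$, and the trace on the left tends to one. So $q$ is constant on the unit sphere, and $\kappa$ exists.

Define $\lambda$ by $\lambda\kappa=0$ and $\lambda(k)=1$. We must prove that $\lambda\ge0$ on $E'_+$. There is a positive map $\phi_1$ on $J$ with two properties:

- It dominates no nonzero positive $\psi$ with $\psi(\gamma(s))$ sos.
- For some vector $v\ne0$, we have $\phi_1(0,0,b)\succeq(\operatorname{tr}b)vv^t$ on $J'_+$.

For $L^d$, take $\omega(a,(s_1,s_2),c)$, and note that a positive map which vanishes on $L^2$ is zero. For $S^3$, take $\Psi$, in coordinates where the line at infinity avoids the zeros of $\det\Psi$.

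For small $\varepsilon>0$ we have $\operatorname{tr}\pi'+\varepsilon\lambda\ge0$ on $E'_+$, by compactness. Hence $\phi_1\pi^0+\varepsilon\lambda(h)vv^t$ is positive on the generators of $E^0_+$. Its value at $k$ has rank one. By Proposition 4, a positive extension has the form $\Phi_0+\Phi_1$, with $\Phi_0(k)=0$ and $\Phi_1=\sum_jW_j^t(\cdot)W_j$.

The map $\psi(a,s,b)=\Phi_1\langle a,s,\kappa b\rangle$ is positive, dominated by $\phi_1$, and sos along $\gamma(s)$. So $\psi=0$. Therefore $\Phi_1\langle0,0,h\rangle=\varepsilon\lambda(h)vv^t$, and $\lambda\ge0$ on $E'_+$. □

## 6. Subspaces with the extension property

We can now prove the main result.

**Theorem 1.** *Let $E\subset S(V)$ contain a positive definite matrix. Then $E$ has EP if and only if $K=K_1\oplus K_2$, where either summand may be zero and:*

*i) $K_1$ is linearly isomorphic to a direct sum of cones of large Jordan algebras.*

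*ii) There is a positive projection of $S(V)$ onto $\operatorname{span}K_1$ which vanishes on $K_2$.*

*iii) $K_2$ is thin, and the compression of $E$ to the common kernel of $K_1$, whose cone is isomorphic to $K_2$, has EP.*

*In particular, if $K$ has no nonzero thin direct summand, then $E$ has EP if and only if it is the range of a positive projection.*

**Proof.** ($\Rightarrow$) We first show that $K$ is thin if all its patches have type (a). Let $\mathcal E$ be the set of extreme elements of trace one. Suppose that $\dim\mathcal E\ge2$, and let $Y\subset\mathcal E$ be a connected analytic stratum of top dimension. Let $e$ be the sum of two distinct points of $Y$.

If $x\in Y$, then $x-te\notin K$ for all $t>0$. Starting from interior points near $x$ and moving in the direction $-e$, we reach boundary points $z$ which tend to $x$. After a small perturbation they lie in patches and satisfy $\ell_z(e)>0$. Since $x$ is extreme, Carathéodory's theorem shows that $x$ is a limit of extreme elements of the faces $G_z$.

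Thus $Y$ is covered by the closures of the sets $\mathcal E_\Sigma=\mathcal E\cap\bigcup_{z\in\Sigma}G_z$, taken over the patches with $e\notin\mathcal G_0$. We have $\dim(\overline{\mathcal E_\Sigma}\setminus\mathcal E_\Sigma)<\dim\mathcal E$, so one of these sets $\mathcal E_\Sigma$ contains an open subset of $Y$. Also $Y\not\subset\mathcal G_0$. Hence, on a smaller open subset, $x\in G_{z(x)}\setminus\mathcal G_0$ with $z(x)\in\Sigma$ analytic.

Differentiating $xN_{z(x)}=0$ gives $\dot x|_N=0$ and $\dot x_{RN}\in xT$. By (a), $\dim xT=1$, so some nonzero tangent vector $\dot x$ of $Y$ lies in $\mathcal G_z$. Since $\dot x|_{\ker x}=0$ and $U_x=0$, we get $\dot x\in\mathbb Rx$. This contradicts $\operatorname{tr}\dot x=0$.

So if $K$ is not thin, it has a patch of type (b) or (c). Propositions 9 and 12 give $K=\sigma(J_+)\oplus G_0$ with $J$ large. The span of $G_0$ has EP, and induction gives the decomposition with i) and with $K_2$ thin.

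The projection of $E$ onto $\operatorname{span}K_1$ along $K_2$ is, up to isomorphism, a positive map into a Jordan algebra. Extending it gives ii). Finally, iii) follows from (1) and Proposition 2, applied at a relative interior point of $K_1$.

($\Leftarrow$) A positive map on $E$ is the sum of a positive map vanishing on $K_2$ and one vanishing on $K_1$. The first extends by ii), and the second by iii). In the last assertion, sufficiency follows by composing with the projection. □

The next result replaces the hypothesis on thin summands by a dimension count.

**Theorem 2.** *Assume that $I\in E$, that the Jordan algebra $\mathcal J$ generated by $E$ is simple of rank $r$, and that $\dim E\ge2r$. Then $E$ has EP if and only if $E=\mathcal J$.*

**Proof.** Sufficiency is clear. For necessity, note that an element of $K$ of rank $j$ in $\mathcal J$ is a sum of at most $j$ extreme elements. Indeed, subtracting a maximal multiple of an extreme element of its face lowers the rank. For an interior point, the first extreme ray can be fixed in advance. If $K$ were thin, we would get $\dim E\le1+2(r-1)$. So Theorem 1 gives $K=\sigma(J_+)\oplus G_0$ with $J\ne0$.

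Let $\pi:E\to J$ be the corresponding map. After an automorphism of $J_+$, we have $\pi(I)=I$. Let $\Pi$ be a positive extension of $\pi$ with values in $J$. For a positive unital map, $\Pi(x^2)\succeq\Pi(x)^2$, and the set where equality holds is a Jordan algebra on which $\Pi$ is a homomorphism (Theorem 1.3.1 and Proposition 2.1.7 of [18]).

Equality holds at each $g\in G_0$, because $g^2\preceq\|g\|g$. It holds at $\sigma(p)$ for each idempotent $p\in J$, because $\sigma(p)^2\preceq\sigma(p)$. These elements span $E$. Thus $\Pi$ is a homomorphism on $\mathcal J$, injective by simplicity, and $\dim\mathcal J\le\dim J\le\dim E$. □

Both theorems cover complex operator systems, since $H^r(\mathbb C)$ is a Jordan algebra in $S^{2r}$. The following known example shows that thin summands cannot be ignored.

**Example 1.** Let $r\ge3$ and $v(t)=(1,t,\dots,t^{r-1})^t$. The Hankel matrices are spanned by the $v(t)v(t)^t$ and have dimension $2r-1$. If $\phi$ is positive on them, then $\phi(v(t)v(t)^t)$ is a positive semidefinite matrix polynomial in one variable, and so it is sos [7]. Thus $\phi=\sum_jW_j^t(\cdot)W_j$, and EP holds.

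After a congruence the space contains $I$. It is spanned by rank one projections, and these generate $S^r$, because nearby vectors $v(t)$ span $\mathbb R^r$ and are pairwise nonorthogonal. By the facts quoted from [18], a positive projection onto the space would fix all of $S^r$. So there is no such projection, and the bound $2r$ in Theorem 2 is sharp.

## 7. Multipliers for psd-constrained problems

A mapping is *psd-convex* if it is convex with respect to $\preceq$. Let $f:\mathbb R^n\to S^m$ and $g_i:\mathbb R^n\to S^{r_i}$ $(1\le i\le p)$ be differentiable and psd-convex, and consider problem (CP):

$$\min f(x)\qquad\text{s.t.}\quad g_i(x)\preceq0\quad(1\le i\le p).$$

A feasible point $x^*$ solves (CP) if $f(x^*)\preceq f(x)$ for all feasible $x$. As in [11], multipliers at $x^*$ are positive maps $\mathbf Z^i:S^{r_i}\to S^m$ such that

$$df(x^*)+\sum_{i=1}^p\mathbf Z^idg_i(x^*)=0,\qquad\mathbf Z^i(g_i(x^*))=0\quad(1\le i\le p). \tag{14}$$

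Fix the constraints and a feasible point $x^*$. We say that *the multiplier rule holds at $x^*$* if (14) is solvable for every $m$ and every $f$ for which $x^*$ solves (CP). Let $g=\operatorname{diag}(g_1,\dots,g_p)$ and $N=\ker g(x^*)$. The case $N=0$ is trivial, and we exclude it. Put

$$A(w)=-(dg(x^*)w)|_N,\qquad E=A(\mathbb R^n)\subset S(N).$$

**Proposition 13.** *Assume Slater's condition, i.e. that $g(\hat x)\prec0$ for some $\hat x$. Then $E$ contains a positive definite matrix, and the multiplier rule holds at $x^*$ if and only if $E$ has EP.*

**Proof.** The gradient inequality for psd-convex mappings gives $A(x-x^*)\succeq-g(x)|_N$. So $A(\hat x-x^*)\succ0$, and $A(x-x^*)\succeq0$ for feasible $x$. Conversely, if $A(w)\succ0$, then $x^*+tw$ is feasible for small $t>0$. Hence the tangent cone of the feasible set at $x^*$ is $A^{-1}(E_+)$.

By the gradient inequality for $f$, the point $x^*$ solves (CP) if and only if $df(x^*)$ is positive on this cone. This means that $df(x^*)=\phi A$ for a positive map $\phi$ on $E$. Every positive $\phi$ arises in this way, from the linear objective $f=\phi A$.

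Positive maps $\mathbf Z^i$ with $\mathbf Z^i(g_i(x^*))=0$ factor through the compressions to $\ker g_i(x^*)$. Applied to the diagonal blocks, they define a positive map $\Phi$ on $S(N)$. Conversely, every positive $\Phi$ gives such maps by restriction to the blocks. So (14) is solvable if and only if $df(x^*)=\Phi A$ for a positive $\Phi$, i.e. if and only if $\phi$ extends. □

Theorems 1 and 2 now give the following constraint qualifications. Note that $E_+$ is isomorphic to the tangent cone at $x^*$ modulo its lineality space.

**Theorem 3.** *Assume that the $g_i$ are differentiable and psd-convex, and that Slater's condition holds.*

*i) If the multiplier rule holds at $x^*$, then $E_+$ is the direct sum of a symmetric cone and a thin cone.*

*ii) If $E_+$ has no nonzero thin direct summand, then the rule holds at $x^*$ if and only if $E$ is the range of a positive projection of $S(N)$.*

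*iii) Suppose that, after a congruence, $E$ contains $I$ and generates $S(N)$ as a Jordan algebra, and that $\dim E\ge2\dim N$. Then the rule holds at $x^*$ if and only if $A$ is surjective.*

**Proof.** Combine Proposition 13 with Theorems 1 and 2. □

Surjectivity of $A$ is the transversality condition of [16]. For real-valued objectives, Slater's condition already gives multipliers, and transversality serves to make them unique (see also [17]). Under the hypotheses of iii), it is necessary for their existence once all matrix-valued objectives are allowed.

**Example 2.** Let $E=\{X\in S^r:X_{12}=0\}$ with $r\ge4$, and consider the constraint $-X\preceq0$ on $E$ at $X^*=0$. Slater's condition holds, $E$ generates $S^r$, and $\dim E=r(r+1)/2-1\ge2r$. Transversality fails by a single dimension. By Theorem 3, some linear matrix-valued objective attains its least value at $X^*$ and has no multipliers.
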